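# Memoryless Encoding of Finite Markov Sources over Burst Erasure Channels: When Is Binning Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless zero-delay streaming of a stationary finite-alphabet Markov source. The channel erases one burst of at most $B$ packets, and the decoder may skip the erased frames and the next $W$. Etezadi, Khisti and Trott showed that for a reversible source, random binning has the least rate among memoryless encoders, which see only the current frame. We determine how far reversibility can be relaxed.

For any fixed $W\ge1$, binning is optimal among memoryless encoders for all $B$ if and only if the conditional law of a symbol given its predecessor and its conditional law given its successor are identically distributed. When the transition matrix has distinct rows, this is reversibility up to a relabeling of the predecessor.

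Every other source has a finite critical burst length $B^*$, given by a single-letter condition. Binning is optimal among memoryless encoders if $B+W-1\le B^*$. A two-layer memoryless code is strictly better if $B>B^*$ and $W\ge1$. For $W=1$ this decides every case, and our bounds determine both the saving over binning and the excess over the entropy rate within a factor of two.

## I. Introduction

A video encoder with little storage may have to compress each frame without looking at earlier ones. By the Slepian–Wolf theorem [5], this costs no rate in lossless coding as long as the decoder holds the previous frame. A packet loss removes that side information, and extra rate is needed to restore it by a deadline.

Etezadi, Khisti and Trott [1] formalized this tradeoff as the *rate-recovery function*. It is the least rate at which decoding can resume $W$ frames after a burst of $B$ erasures. They showed that random binning of each frame achieves

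$$R^+(B,W)=H(s_1|s_0)+\frac{I(s_B;s_{B+1}|s_0)}{W+1}. \tag{1}$$

They also showed that no memoryless encoder does better if the source is *symmetric*, meaning reversible [1, Cor. 2]. The reason is that a code which can be decoded from the previous frame can then be decoded from the next frame too. A decoder that has resynchronized can therefore work backwards through the recovery window, so the code must pay for all the frames in it.

In this paper we find all finite-alphabet sources for which that conclusion holds. Stationarity gives $H(s_t|s_{t-1})=H(s_t|s_{t+1})$ for every source, so the two neighbors of a frame always carry the same amount of information about it. One might therefore expect binning to be optimal well beyond reversible sources. For a fixed burst length and window this is true, and we prove optimality on an open set of transition matrices. If all burst lengths are considered, however, binning is optimal only when the two neighbors are statistically equivalent observations of the frame. On three or more letters, almost no source has this property.

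There are three ingredients.

1. A converse bounds the saving over binning by the amount of uncertainty that backward decoding can leave.
2. A two-layer code turns any such uncertainty about the first frame after the burst into a saving, wherever the burst occurs.
3. A rigidity theorem shows that if the channel from a symbol to its successor is more capable than the channel to its predecessor, then the two channels are equivalent.

Section II reviews earlier work, Section III gives the model, and Section IV states the results. Section V proves the lower bounds and Section VI presents the code. Section VII proves the characterization. Section VIII treats nearly symmetric sources and examples, and Section IX concludes.

**Notation.** Logarithms are binary unless written $\ln$. A frame at time $t$ is written $s_t^n$, and a single symbol $s_t$. The notation $A\to A'\to A''$ denotes a Markov chain, and $\overset{d}{=}$ denotes equality in distribution.

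## II. Related Works

For unrestricted encoders, [1] gives the upper bound (1) and a lower bound with $I(s_B;s_{B+W+1}|s_0)$ in the numerator. These coincide at $W=0$. An earlier version [2] shows that binning can be suboptimal even among memoryless encoders. Its examples are linear sources in which part of each symbol is a deterministic function of the previous symbol. Later work includes hybrid coding of Gauss–Markov sources [3] and tracking with acknowledgments [4]. We know of no earlier criterion for the optimality of binning that covers general non-reversible sources.

Several of our tools are classical. The more capable order and its tensorization are due to Körner and Marton [6], who also studied the zig-zag source network [7]. The connection between that network and streaming appears in [1], [2]. Our single-letter step is the telescoping argument of [6], [8]. The code combines layered binning, as in successive Wyner–Ziv coding [9], with non-unique decoding [10]. We use the strong functional representation lemma [11] to make the first layer deterministic.

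Comparing experiments through the distribution of the posterior goes back to Blackwell [12]. Makur and Polyanskiy [13] relate information orders on channels to the positive semidefinite order. We use a second-order step of that kind in Section VII. The further steps there exploit the fact that our two channels are adjoint to each other.

## III. Problem Statement

### A. Rate-Recovery Function

We use the model of [1], with the synchronization frame numbered $0$. Let $(s_t)$ be a stationary Markov chain on a finite alphabet $\mathcal S$, with transition matrix $P$ and marginal law $\pi>0$. We do not assume irreducibility or aperiodicity. The frames $s_t^n$ consist of $n$ independent copies of the chain, and $s_0^n$ is known to the decoder.

A *memoryless encoder* sends
$$f_t=\mathcal F_t(s_t^n)\in[1,2^{nR}],\qquad 1\le t\le\mathcal L .$$
As in [1], the map $\mathcal F_t$ may depend on $t$. The channel erases at most one interval of at most $B$ packets, at a position unknown to the encoder. At time $t$ the decoder must output $s_t^n$ from $s_0^n$ and the packets received so far, unless $t$ is an erased time or one of the $W$ times following the burst.

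A rate is feasible if all the error probabilities can be made to vanish as $n\to\infty$. Let $R_{\rm ml}(B,W)$ be the infimum of feasible rates, in the limit $\mathcal L\to\infty$. Let $R(B,W)\le R_{\rm ml}(B,W)$ be the same quantity for arbitrary causal encoders. We assume $B,W\ge1$ in all statements about rates.

Put
$$h=H(s_1|s_0),\qquad I_B=I(s_B;s_{B+1}|s_0)=H(s_{B+1}|s_0)-h .$$
The sequence $I_B$ is nondecreasing, and $R^+(B,W)=h+I_B/(W+1)$.

### B. Forward and Backward Channels

The channel from $s_t$ to $s_{t+1}$ is $P$. The channel from $s_t$ to $s_{t-1}$ is
$$P^*(y,x)=\pi(x)P(x,y)/\pi(y).$$
For a given $B\ge0$, write
$$(S,X,Y,Z)=(s_0,s_B,s_{B+1},s_{B+2}).$$
Thus $S$ is the last symbol before a burst and $Y$ is the first symbol after it. For a finite-valued $U$ with $U\to Y\to(S,X,Z)$, define

$$\Delta_B(U)=H(Y|U,S,Z)-H(Y|U,X),\qquad \Delta_B=\max_U\Delta_B(U). \tag{2}$$

Also define
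$$\Delta_\infty=\max_U\,\{H(Y|U,Z)-H(Y|U,X)\}.$$

We write $I_\mu$ for mutual information computed when $Y$ has law $\mu$ and the channels from $Y$ to the other variables are unchanged. The next lemma is proved in Appendix A.

**Lemma 1.** The maxima above are attained, and the following hold.

(a) We have $0\le\Delta_B\le I_B$, and for every $U$,
$$I_B-\Delta_B(U)=I(U;X|S)+I(Y;Z|U,S). \tag{3}$$

(b) We have $0=\Delta_0\le\Delta_1\le\dots\le\Delta_\infty$, and
$$\Delta_\infty-\Delta_B\le I(s_0;s_{B+1})-I(s_0;s_{B+2}). \tag{4}$$

(c) $\Delta_B=0$ if and only if $I_\mu(Y;X)\le I_\mu(Y;S,Z)$ for all $\mu$. Likewise, $\Delta_\infty=0$ if and only if $I_\mu(Y;X)\le I_\mu(Y;Z)$ for all $\mu$, that is, $P$ is more capable than $P^*$.

The *critical burst length* of the source is
$$B^*=\sup\{B\ge0:\Delta_B=0\}.$$

## IV. Main Results

### A. Bounds for Memoryless Encoders

**Theorem 1.** For every stationary finite-alphabet Markov source and all $B,W\ge1$,

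$$R_{\rm ml}(B,W)\ \ge\ h+\frac1{W+1}\Big(I_B-\sum_{b=B}^{B+W-1}\Delta_b\Big), \tag{5}$$

$$R_{\rm ml}(B,W)\ \le\ h+\min\Big\{\frac{I_B-\Delta_B}{W},\ \frac{I_B-\theta_W\Delta_B}{W+1}\Big\}, \tag{6}$$

where $\theta_W=\lceil W/2\rceil/(W+1)\in[\frac13,\frac12]$.

The two bounds are proved in Sections V and VI. Since $R\le R_{\rm ml}$, (6) also improves the general upper bound of [1, Thm. 1] whenever $\Delta_B>0$. Theorem 1 and Lemma 1(b) give the following at once.

**Corollary 1.** Let $B,W\ge1$.

1. If $B+W-1\le B^*$, then $R_{\rm ml}(B,W)=R^+(B,W)$.
2. If $B>B^*$, then $R^+(B,W)-R_{\rm ml}(B,W)\ge \dfrac{\Delta_B}{3(W+1)}>0$.
3. For $W=1$, binning is optimal among memoryless encoders if and only if $B\le B^*$. Moreover,
$$\frac{\Delta_B}4\le R^+(B,1)-R_{\rm ml}(B,1)\le\frac{\Delta_B}2,$$
$$\frac{I_B-\Delta_B}2\le R_{\rm ml}(B,1)-h\le I_B-\Delta_B .$$

The bound (5) can become trivial for large $W$. The following multiplicative version remains informative there.

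**Proposition 1.** Suppose that $\beta\ge1$ and $I_\mu(Y;X)\le\beta I_\mu(Y;Z)$ for all $\mu$. Then

$$R_{\rm ml}(B,W)\ge h+\frac{I_B}{1+\beta+\dots+\beta^W}. \tag{7}$$

For a reversible source one may take $\beta=1$, which recovers [1, Cor. 2].

### B. The Sources for Which Binning Is Always Optimal

The conditional law of $s_t$ given $s_{t-1}$ is the random probability vector $P(s_{t-1},\cdot)$. Its conditional law given $s_{t+1}$ is $P^*(s_{t+1},\cdot)$. Call the source *quasi-symmetric* if

$$P(s_{t-1},\cdot)\overset d=P^*(s_{t+1},\cdot). \tag{8}$$

If $P$ has distinct rows, the left side has $|\mathcal S|$ atoms. Matching the atoms on the two sides shows that (8) is then equivalent to
$$(\tau(s_{t-1}),s_t)\overset d=(s_{t+1},s_t)$$
for some permutation $\tau$ of $\mathcal S$. The symmetric sources of [1] are those for which $\tau$ can be the identity. A non-reversible example is the walk on $\mathbb Z_q$, $q\ge3$, with steps uniform on $\{0,1\}$, for which $\tau(x)=x+1$.

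**Theorem 2.** For a stationary finite-alphabet Markov source, the following are equivalent.

1. The source is quasi-symmetric.
2. $\Delta_\infty=0$.
3. $R_{\rm ml}(B,W)=R^+(B,W)$ for all $B,W\ge1$.
4. There are arbitrarily large $B$ such that $R_{\rm ml}(B,W)=R^+(B,W)$ for some $W\ge1$.

If these conditions fail, then
$$B^*+1\le I(s_0;s_1)/\Delta_\infty . \tag{9}$$
For $|\mathcal S|\ge3$, they fail for Lebesgue-almost every transition matrix.

The proof is in Section VII. Every stationary two-state chain is reversible, so three letters is the first case in which the conditions can fail.

### C. Nearly Symmetric Sources

The critical burst length can be finite but arbitrarily large. Put
$$\eta=\max_y\|P(y,\cdot)-P^*(y,\cdot)\|_1,$$
$$d_B=\min_{y\ne y'}\|(P^*)^{B+1}(y,\cdot)-(P^*)^{B+1}(y',\cdot)\|_1 .$$

**Proposition 2.** Suppose that all entries of $P$ and $P^*$ are at least $\alpha>0$. If $\eta\le\alpha^3d_B^2/8$, then $\Delta_B=0$.

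At a positive, invertible, reversible matrix we have $\eta=0$ and $d_b>0$ for every $b$. Hence, for fixed $B$ and $W$, the equality $R_{\rm ml}(B,W)=R^+(B,W)$ holds throughout a neighborhood of each such matrix.

**Proposition 3.** Let $s_t=s_{t-1}+z_t \pmod 3$, where the independent steps $z_t$ equal $0,1,2$ with probabilities $\frac12,\ \frac14+\epsilon,\ \frac14-\epsilon$. As $\epsilon\downarrow0$,
$$B^*=\tfrac14\log(1/\epsilon)+O(1).$$

Both propositions are proved in Section VIII. The time reversal of this walk is the same walk with all states negated, so the walk is dynamically reversible in the sense of [14]. That weaker form of reversibility therefore does not make binning optimal.

## V. Lower Bounds

### A. A Single-Letter Comparison

**Lemma 2.** Let $(X_i,Y_i,V_i)$, $1\le i\le n$, be independent copies of a finite-valued triple $(X,Y,V)$. Let $F$ be finite-valued, with $F\to Y^n\to(X^n,V^n)$. Then
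$$H(Y^n|F,V^n)-H(Y^n|F,X^n)\le n\max_{U\to Y\to(X,V)}\{H(Y|U,V)-H(Y|U,X)\}.$$

*Proof.* Put $U_i=(F,V^{i-1},X_{i+1}^n)$. Replacing $X_i$ by $V_i$ one coordinate at a time writes the left side as
$$\sum_i\big[H(Y^n|U_i,V_i)-H(Y^n|U_i,X_i)\big]=\sum_i\big[I(Y^n;X_i|U_i)-I(Y^n;V_i|U_i)\big].$$
We have $(U_i,Y^n)\to Y_i\to(X_i,V_i)$, so $Y^n$ may be replaced by $Y_i$ in the last sum. Its $i$th term then equals $H(Y_i|U_i,V_i)-H(Y_i|U_i,X_i)$, which is at most the stated maximum. ∎

### B. Proof of (5)

Consider a feasible sequence of memoryless codes of rate $R$, with $\mathcal L\ge T:=B+W+1$. When there are no erasures, the Markov property and Fano's inequality give

$$H(s_t^n|s_{t-1}^n,f_t)=H(s_t^n|s_0^n,\dots,s_{t-1}^n,f_t)\le H(s_t^n|s_0^n,f_1,\dots,f_t)=o(n). \tag{10}$$

The first equality uses that $f_t$ is a function of $s_t^n$. Apply Lemma 2 with $F=f_t$, $Y=s_t$, $X=s_{t-1}$ and $V=(s_0,s_{t+1})$. Together with (10), it gives

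$$H(s_t^n|f_t,s_0^n,s_{t+1}^n)\le n\Delta_{t-1}+o(n). \tag{11}$$

Now erase packets $1,\dots,B$. For $B\le t\le T$ let
$$G_t=(s_0^n,f_{B+1},\dots,f_t),$$
with $G_B=s_0^n$. The recovery requirement gives $H(s_T^n|G_T)=o(n)$. The chain rule, taken backwards in time, and (11) yield
$$H(s_{B+1}^n,\dots,s_T^n|G_T)\le n\sum_{t=B+1}^{T-1}\Delta_{t-1}+o(n).$$
Therefore
$$
\begin{aligned}
(W+1)nR&\ge I(s_{B+1}^n,\dots,s_T^n;\,f_{B+1},\dots,f_T\,|\,s_0^n)\\
&\ge n\big[(W+1)h+I_B\big]-n\sum_{b=B}^{B+W-1}\Delta_b-o(n).
\end{aligned}
$$
Dividing by $n(W+1)$ proves (5). ∎

### C. Proof of Proposition 1

Keep the same burst, and fix $t$ with $B+1\le t\le T-1$. Pass $s_t^n$ through $n$ fresh copies of $P^*$ to obtain $\tilde X^n$. The triple $(\tilde X^n,s_t^n,f_t)$ has the same law as $(s_{t-1}^n,s_t^n,f_t)$. By (10),

$$H(s_t^n|G_t)\le I(s_t^n;\tilde X^n|G_t)+o(n). \tag{12}$$

Obtain $\bar X^n$ by erasing each $\tilde X_i$ independently with probability $1-1/\beta$. For every input law, the channel to $\bar X_i$ has mutual information $I_\mu(Y;X)/\beta\le I_\mu(Y;Z)$. Lemma 2 with $F=G_t$ therefore gives the first inequality in
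$$
\begin{aligned}
I(s_t^n;s_{t+1}^n|G_t)&\ge I(s_t^n;\bar X^n|G_t)\\
&=\frac1\beta\sum_i\big[H(\tilde X_i|G_t,\bar X^{i-1})-H(\tilde X_i|s_{t,i})\big]\\
&\ge\frac1\beta I(s_t^n;\tilde X^n|G_t).
\end{aligned}
\tag{13}
$$
The last inequality holds because $\bar X^{i-1}$ is a degraded version of $\tilde X^{i-1}$.

Put $a_t=I(s_t^n;s_{t+1}^n|G_t)=H(s_{t+1}^n|G_t)-nh$. A packet has at most $nR$ bits, so
$$a_{t-1}\le n(R-h)+H(s_t^n|G_t),\qquad B+1\le t\le T.$$
For $t=T$ the last term is $o(n)$. For $t<T$ it is at most $\beta a_t+o(n)$, by (12) and (13). Iterating gives
$$nI_B=a_B\le n(R-h)(1+\beta+\dots+\beta^W)+o(n),$$
which proves (7). ∎

## VI. Coding Scheme

Each packet contains a bin index for a coarse description of the frame and a second bin index for the frame itself. After a burst, the decoder uses only the coarse layer of the first packet and does not try to recover that frame.The difficulty is that any packet may turn out to be the first. Redundancy in the fine layer is wasted when the packet comes first. Redundancy in the coarse layer does not help to reject candidates whose coarse description is already correct. The two terms in (6) come from two ways of handling this.

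### A. Reduction to a Deterministic First Layer

**Lemma 3.** For every $\delta>0$ there are $k$ and a function $\phi$ on $\mathcal S^k$ such that
$$H(Y^k|\phi(Y^k),S^k,Z^k)-H(Y^k|\phi(Y^k),X^k)\ge k\max\{\Delta_B-\delta,0\}.$$

The proof is in Appendix B. A memoryless code for $k$ independent copies of the source is a memoryless code for the source itself, with its rate divided by $k$. Both $h$ and $I_B$ are additive over copies. It therefore suffices to prove (6), for every source, with $\Delta_B$ replaced by $\Delta_B(\phi(Y))$, where $\phi$ is any function for which this quantity is nonnegative.

### B. Encoder and Decoder

Fix functions $\phi_t$ on $\mathcal S$ and put $u_t=\phi_t(s_t)$. For $\epsilon_1,\epsilon_2\ge0$ and $\delta>0$, set

$$R_{1,t}=H(u_t|s_{t-1})+\epsilon_1+\delta,\qquad R_{2,t}=H(s_t|u_t,s_{t-1})+\epsilon_2+\delta. \tag{14}$$

The packet $f_t$ consists of a uniform random bin index of $u_t^n$ at rate $R_{1,t}$ and one of $s_t^n$ at rate $R_{2,t}$. The assignments are independent across sequences, layers and times. The total rate is $h+\epsilon_1+\epsilon_2+2\delta$.

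We use joint typicality as in [15, Ch. 2]. Choose its parameter so small that each conditionally typical set below has at most $2^{n(H+\delta/2)}$ elements, where $H$ is the corresponding conditional entropy.

*When the previous frame is known.* The decoder looks for a sequence that is jointly typical with $s_{t-1}^n$ and matches $f_t$. There are at most $2^{n(h+\delta/2)}$ candidates with a wrong coarse description, and each must match both indices. There are at most $2^{n(H(s_t|u_t,s_{t-1})+\delta/2)}$ wrong candidates with the correct coarse description, and each must match the second index. By (14), the following holds with probability tending to one.

> **(E)** For every $t$, no sequence other than $s_t^n$ is jointly typical with $s_{t-1}^n$ and matches $f_t$.

*After a burst.* Put $m=W+1$ and relabel the first $m$ received times as $1,\dots,m$. The last frame before a burst of length $B$ is then $S^n=s_{-B}^n$. The decoder looks for any tuple
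$$(\tilde u_1^n,\tilde s_2^n,\dots,\tilde s_m^n)$$
that is jointly typical with $S^n$, matches the first index of $f_1$, and matches $f_2,\dots,f_m$. It outputs $\tilde s_m^n$. The tuple need not be unique.

### C. Analysis of the Achievable Rate

The true tuple qualifies with probability tending to one. Suppose that (E) holds and that some qualifying tuple has $\tilde s_m^n\neq s_m^n$. Then $\tilde s_t^n\ne s_t^n$ for every $2\le t\le m$, since by (E) one correct frame would force all later ones to be correct.

For $t\ge2$ let $\tilde u_t^n=\phi_t(\tilde s_t^n)$. Classify such tuples by the set
$$\Sigma=\{t\in[1,m]:\tilde u_t^n=u_t^n\}.$$
The number of typical tuples in class $\Sigma$ is at most $2^{n(H_\Sigma+\delta/2)}$, where
$$H_\Sigma=H(u_1,s_2,\dots,s_m|u_\Sigma,S).$$
Each matches the required indices with probability $2^{-nR_\Sigma}$, where
$$R_\Sigma=\sum_{t\notin\Sigma}R_{1,t}+\sum_{t=2}^mR_{2,t}.$$

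By the Markov property and (3),
$$
\begin{aligned}
H(u_1,s_2,\dots,s_m|S)&=H(u_1|S)+H(s_2|u_1,S)+(W-1)h\\
&=H(u_1|s_0)+Wh+I_B-\Delta_B(u_1).
\end{aligned}
$$
Also,
$$H(u_\Sigma|S)=\sum_{t\in\Sigma}H(u_t|s_{t-1})+J(\Sigma),$$
where
$$J(\Sigma)=\sum_{t\in\Sigma}I(u_t;s_{t-1}|S,u_{\Sigma\cap[1,t-1]})\ge0. \tag{15}$$
The difference of these two entropies is $H_\Sigma$. Comparing it with (14), we find that $R_\Sigma\ge H_\Sigma+\delta$ whenever

$$(m-|\Sigma|)\epsilon_1+W\epsilon_2\ \ge\ I_B-\Delta_B(u_1)-J(\Sigma). \tag{16}$$

Thus class $\Sigma$ causes an error with vanishing probability if (16) holds.

A shorter burst replaces $S$ by a later frame, which cannot increase $H_\Sigma$. There are finitely many bursts and classes for each horizon. A union bound, followed by fixing the bin assignments, therefore gives a deterministic code, provided that each class either satisfies (16) or is excluded in another way.

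*1) Redundancy in the fine layer.* Take $\phi_t=\phi$ for all $t$, and write $\Delta=\Delta_B(\phi(Y))\ge0$. Choose
$$\epsilon_1=0,\qquad\epsilon_2=(I_B-\Delta)/W.$$
Then (16) holds for every $\Sigma$. Letting $\delta\to0$ proves the first bound in (6).

*2) Redundancy in the coarse layer.* Apply the construction to the source consisting of $m$ independent copies of the original one. In this paragraph $h$, $I_B$ and $\Delta$ continue to refer to a single copy.

Put $r=\lfloor m/2\rfloor=\theta_Wm$, and choose two disjoint sets of $r$ copies. Let $A_t$ be the first set at even times and the second at odd times. The map $\phi_t$ applies $\phi$ to the copies in $A_t$ and reveals the other copies completely.

Every copy left uncertain by $u_t$ is revealed completely at time $t-1$. Since the copies are independent,
$$H(s_t|u_t,u_{t-1})=H(s_t|u_t,s_{t-1}).$$
Hence, with probability tending to one, no wrong sequence is jointly typical with $(u_{t-1}^n,u_t^n)$ and matches the second index of $f_t$. This excludes every class $\Sigma$ that contains two consecutive times. All remaining classes satisfy
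$$m-|\Sigma|\ge r. \tag{17}$$

Choose $\epsilon_1=I_B-\theta_W\Delta$ and $\epsilon_2=0$. For the product source, (16) becomes

$$(m-|\Sigma|)(I_B-\theta_W\Delta)\ \ge\ mI_B-r\Delta-J(\Sigma). \tag{18}$$

If $\Sigma$ is empty, this is an equality. Otherwise let $k=\min\Sigma$. Keep only the term $t=k$ in (15), and within it only the $m-r$ revealed copies. This gives
$$J(\Sigma)\ge(m-r)I_{B+k-1}\ge(m-r)I_B .$$
The right side of (18) is then at most $r(I_B-\Delta)$. By (17), the left side is at least $r(I_B-\theta_W\Delta)$, so (18) holds.

The argument applies to both parities of the burst position. As $\delta\to0$, the rate per copy tends to $h+\epsilon_1/m$. This proves the second bound in (6) and completes the proof of Theorem 1. ∎

## VII. Quasi-Symmetric Sources: Proof of Theorem 2

### A. Rigidity of the More Capable Order

**Lemma 4.** If $I_\mu(Y;X)\le I_\mu(Y;Z)$ for all $\mu$ in a neighborhood of $\pi$, then $PP^*=P^*P$ and the source is quasi-symmetric.

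*Proof.* We work in nats. Let $\mathcal H$ be the space of real functions on $\mathcal S$ with mean zero under $\pi$, with the inner product of $L^2(\pi)$. The matrices $P$ and $P^*$ act on $\mathcal H$ and are adjoint to each other. For small $g\in\mathcal H$, define

$$\Phi(g)=E_\pi[(1+g)\ln(1+g)]=\sum_{k\ge2}\frac{(-1)^k}{k(k-1)}E_\pi[g^k]. \tag{19}$$

If $Y$ has law $\mu=\pi\cdot(1+g)$, then $X$ has law $\pi\cdot(1+Pg)$ and $Z$ has law $\pi\cdot(1+P^*g)$. The mutual information across a channel $K$ equals
$$\sum_y\mu(y)D(K(y,\cdot)\|\pi)-D(\mu K\|\pi).$$
Consequently,
$$I_\mu(Y;Z)-I_\mu(Y;X)=L(g)+\Phi(Pg)-\Phi(P^*g) \tag{20}$$
for an affine function $L$.

*First order.* At $g=0$, the left side of (20) is zero by stationarity, so $L(0)=0$. The left side is nonnegative near $0$, and $\Phi(g)=O(\|g\|^2)$. Hence $L$ vanishes identically, and on some ball $\mathcal B$ centered at $0$,

$$\Phi(P^*g)\le\Phi(Pg). \tag{21}$$

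*Second order.* Scale $g$ towards zero in (21). By (19), $\|P^*g\|^2\le\|Pg\|^2$ for all $g\in\mathcal H$. Thus $P^*P-PP^*$ is positive semidefinite on $\mathcal H$. Its trace is zero, so it vanishes on $\mathcal H$. It also vanishes on constants, which gives $PP^*=P^*P$.

*All orders.* Take polar decompositions on $\mathcal H$:
$$P=(PP^*)^{1/2}O_1,\qquad P^*=(P^*P)^{1/2}O_2,$$
with $O_1,O_2$ orthogonal. The two square roots are equal, so $P^*=PO$ with $O=O_1^{-1}O_2$.

The map $O$ preserves $\mathcal B$ and its volume measure. The two sides of (21) therefore have the same integral over $\mathcal B$. Since they are continuous and ordered, they are equal throughout $\mathcal B$.

None of the coefficients in (19) is zero. Comparing the power series along each ray gives
$$E_\pi[(Pg)^k]=E_\pi[(P^*g)^k],\qquad k\ge2,\quad g\in\mathcal H.$$
Both first moments vanish. For $x\sim\pi$, the finitely valued variables $(Pg)(x)$ and $(P^*g)(x)$ therefore have the same distribution. Adding a constant extends this to every function $g$ on $\mathcal S$.

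Thus the random vectors $P(x,\cdot)$ and $P^*(x,\cdot)$ have the same one-dimensional projections in law. By the Cramér–Wold theorem they have the same law, which is (8). ∎

### B. Completion of the Proof

*1 implies 2.* Fix a test channel from $Y$ to $U$. Let $\Psi(\nu)$ be the value of $H(Y|U)$ when $Y$ has law $\nu$. Then
$$H(Y|U,X)=E\,\Psi(P(X,\cdot)),\qquad H(Y|U,Z)=E\,\Psi(P^*(Z,\cdot)).$$
These are equal by (8), so $\Delta_\infty=0$.

*2 implies 1.* This follows from Lemma 1(c) and Lemma 4.

*2 implies 3.* Lemma 1(b) gives $B^*=\infty$, and Corollary 1 applies.

*3 implies 4.* This is immediate.

*4 implies 2.* By Corollary 1, $\Delta_B=0$ for arbitrarily large $B$. If $\Delta_B=0$, then $\Delta_b=0$ for all $b\le B$. Summing (4) over $b=0,\dots,B$ gives
$$(B+1)\Delta_\infty\le I(s_0;s_1).$$
Letting $B$ grow shows that $\Delta_\infty=0$. When $\Delta_\infty>0$, the same inequality proves (9).

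It remains to prove the last assertion. On positive transition matrices, $\pi$ is a rational function of $P$. The entries of $PP^*-P^*P$ are therefore rational functions of $P$, and by Lemma 4 they vanish whenever conditions 1–4 hold.

They do not all vanish identically if $q=|\mathcal S|\ge3$. To see this, choose orthonormal $a,b\in\mathbb R^q$ orthogonal to $\mathbf 1$, and put
$$P=q^{-1}\mathbf 1\mathbf 1^{\mathsf T}+\delta ab^{\mathsf T}.$$
For small $\delta>0$ this matrix is positive and doubly stochastic, and
$$PP^*-P^*P=\delta^2(aa^{\mathsf T}-bb^{\mathsf T})\ne0 .$$
The zero set of a nonzero rational function has measure zero. ∎

## VIII. Nearly Symmetric Sources and Examples

### A. Proof of Proposition 2

We again work in nats. Write $I(\mu,K)$ for the mutual information across a channel $K$ with input law $\mu$, and put
$$v(\mu)=\sum_{y\ne y'}\mu(y)\mu(y').$$

Along the segment $K_a=(1-a)P+aP^*$, $0\le a\le1$,
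$$\frac d{da}I(\mu,K_a)=\sum_{y,x}\mu(y)\,(P^*-P)(y,x)\ln\frac{K_a(y,x)}{(\mu K_a)(x)}.$$
The numerator and denominator in the logarithm are at least $\alpha$ and differ by at most $1-\mu(y)$. The logarithm is therefore at most $(1-\mu(y))/\alpha$ in absolute value. Integrating gives

$$I_\mu(Y;X)-I_\mu(Y;Z)\le\frac\eta\alpha\,v(\mu). \tag{22}$$

For any $\nu$ and $K$, Pinsker's inequality and the triangle inequality give
$$
\begin{aligned}
I(\nu,K)&\ge\frac12\sum_y\nu(y)\|K(y,\cdot)-\nu K\|_1^2\\
&\ge\frac18\sum_{y,y'}\nu(y)\nu(y')\|K(y,\cdot)-K(y',\cdot)\|_1^2 .
\end{aligned}
$$
Apply this with $K=(P^*)^{B+1}$ and with $\nu$ the law of $Y$ given $Z=z$. Since $\nu(y)\ge\alpha\mu(y)$ and $S\to Y\to Z$, we obtain

$$I_\mu(Y;S|Z)\ge\frac{\alpha^2d_B^2}8\,v(\mu). \tag{23}$$

If $\eta\le\alpha^3d_B^2/8$, then (22) and (23) give $I_\mu(Y;X)\le I_\mu(Y;S,Z)$ for every $\mu$. Lemma 1(c) completes the proof. ∎

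### B. Proof of Proposition 3

The matrix $P$ is circulant, and its nontrivial eigenvalues are $\frac14\pm i\sqrt3\,\epsilon$. On the plane of zero-sum vectors, $P$ and $P^*$ act as rotations multiplied by $\lambda$, where $\lambda^2=\frac1{16}+3\epsilon^2$.

For $\epsilon\le1/20$ we may take $\alpha=1/5$. Also $\eta=4\epsilon$ and $d_B^2\ge2\cdot16^{-(B+1)}$. Proposition 2 gives $\Delta_B=0$ whenever
$$16^{B+1}\le\frac1{2000\,\epsilon}.$$
This is the required lower bound on $B^*$.

For the upper bound, let $U$ be uniform on $\mathbb Z_3$ and let $Y=U+N$, where $N$ is an independent Bernoulli$(1/4)$ variable. Given $U$, the variables $Z-U$ and $X-U$ have laws $p_\epsilon$ and $p_{-\epsilon}$, where
$$p_\epsilon=\Big(\frac7{16}-\frac\epsilon4,\ \frac5{16}+\frac{3\epsilon}4,\ \frac14-\frac\epsilon2\Big).$$
Since $H(X|Y)=H(Z|Y)$,
$$\Delta_\infty\ge H(p_{-\epsilon})-H(p_\epsilon)=\frac\epsilon2\log\frac{125}{112}+O(\epsilon^3).$$

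If $\Delta_B=0$, then (4) and the $\chi^2$ bound on divergence give
$$\Delta_\infty\le I(s_0;s_{B+1})\le2\lambda^{2(B+1)}\log e .$$
The last two displays imply $B\le\frac14\log(1/\epsilon)+O(1)$. ∎

### C. Illustrative Examples

*1) The lower bound can be attained.* Let $s_t=(b_t,b_{t-1},\dots,b_{t-K})$, where $K\ge1$ and the $b_t$ are independent fair bits. Then $h=1$ and $I_B=\min\{B,K\}$.

We always have $\Delta_B\le H(Y|S,Z)$, and here equality is attained by taking $U$ to be the newest bit of $Y$. Thus $\Delta_B=\mathbf 1\{B\ge K\}$ and $B^*=K-1$. For $W\le K$, (5) becomes
$$R_{\rm ml}(B,W)\ge1+\frac{\min\{B,K-W\}}{W+1}.$$
The memoryless code of [2, Prop. 1] achieves this rate. For these sources, binning is therefore optimal exactly when $B+W-1\le B^*$. The first part of Corollary 1 cannot be improved in terms of $B^*$ alone.

*2) The saving can be almost the whole penalty on an open set.* Let
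$$P_0=\begin{pmatrix}1/2&1/3&1/6\\1/2&1/6&1/3\\1/2&1/6&1/3\end{pmatrix},$$
and let $U$ indicate whether $Y$ is the first letter. For any source on these letters, (3), (6) and the Markov property give, for all $B,W\ge1$,
$$\frac{R_{\rm ml}(B,W)-h}{R^+(B,W)-h}\le\frac{2\,[I(U;X)+I(Y;Z|U)]}{I_1},$$
provided that $I_1>0$.

At $P_0$, the variable $U$ is independent of $X$ and determines the row $P_0(Y,\cdot)$, so the numerator is zero. The denominator is positive. By continuity, the ratio is smaller than any prescribed constant throughout a neighborhood of $P_0$, uniformly in $B$ and $W$. Large savings thus occur for sources with no deterministic component.

## IX. Conclusions

For stationary finite-alphabet Markov sources and any window $W\ge1$, random binning is optimal among memoryless encoders at every burst length exactly when the source is quasi-symmetric. Any other source has a finite critical burst length, beyond which a two-layer memoryless code has a strictly smaller rate. For $W=1$, this threshold is exact.

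We have not determined the value of $R_{\rm ml}(B,W)$ for general sources beyond the threshold. For $W\ge2$, our results also leave open whether binning is optimal for a given source in the range $B\le B^*<B+W-1$. A further question is whether $R_{\rm ml}(B,W)-h$ has order $1/W$ for every positive invertible transition matrix on at least two letters.

## Appendix A: Proof of Lemma 1

Let $\mu_u$ be the law of $Y$ given $U=u$. Then

$$\Delta_B(U)=\sum_u\Pr(U=u)\big[I_{\mu_u}(Y;X)-I_{\mu_u}(Y;S,Z)\big]. \tag{24}$$

Thus $\Delta_B$ is the upper concave envelope, at $\pi$, of a continuous function on the simplex. It is attained by Carathéodory's theorem. The same holds for $\Delta_\infty$.

(a) The Markov relations give
$$I_B=I(U;X|S)+I(X;Y|U,S)$$
and
$$\Delta_B(U)=I(X;Y|U,S)-I(Y;Z|U,S).$$
Subtracting proves (3), and hence $\Delta_B\le I_B$. The choice $U=Y$ gives $\Delta_B\ge0$.

(b) For $B=0$ we have $S=X$, so $\Delta_0=0$. If $(X,Y,Z)$ is held fixed, increasing $B$ replaces $S$ by a degraded version, and $\Delta_\infty$ omits $S$ altogether. This proves the monotonicity. For every $U$, omitting $S$ increases (2) by
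$$I(Y;S|U,Z)\le I(Y,U;S|Z)=I(Y;S|Z)=I(S;Y)-I(S;Z),$$
which proves (4).

(c) If the stated inequality holds for all $\mu$, then (24) gives $\Delta_B=0$. Conversely, suppose that it fails at $\mu$. Choose $a>0$ with $a\mu\le\pi$. Given $Y=y$, let $U$ be a new symbol $\star$ with probability $a\mu(y)/\pi(y)$, and let $U=y$ otherwise. Then $\mu_\star=\mu$, and all the other terms of (24) vanish. Hence $\Delta_B>0$. The proof for $\Delta_\infty$ is the same. ∎

## Appendix B: Proof of Lemma 3

The identity function gives the value zero, so we may assume $\delta<\Delta_B$. Let $U$ attain $\Delta_B$, and take $k$ independent copies of $(U,S,X,Y,Z)$.

By the strong functional representation lemma [11, Thm. 1], we can write $U^k=\phi_\omega(Y^k)$, where $\omega$ is independent of $Y^k$ and
$$I(Y^k;\omega|U^k)\le\log\big(kI(Y;U)+1\big)+4=:c_k.$$
Take $\omega$ independent of all the source variables. This preserves their joint law with $U^k$.

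Put $V=(S,Z)$. Since $V^k\to Y^k\to(U^k,\omega)$,
$$I(Y^k;\omega|U^k,V^k)\le I(Y^k,V^k;\omega|U^k)=I(Y^k;\omega|U^k)\le c_k.$$
It follows that
$$H(Y^k|U^k,V^k,\omega)\ge kH(Y|U,V)-c_k .$$
Also,
$$H(Y^k|U^k,X^k,\omega)\le kH(Y|U,X).$$
The difference of the left sides is at least $k\Delta_B-c_k$, and some fixed value of $\omega$ does at least as well as this average. Choosing $k$ with $c_k\le k\delta$ completes the proof. ∎
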